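# Sharp limits of the Hodgerank approximation for dilation Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dilation Laplacian of Fanuel and Suykens ranks objects from pairwise comparisons by means of its least eigenvector $v$. On a fixed graph, $g^{-1}\log v$ tends to the Hodgerank score, up to an additive constant, as the deformation parameter $g$ tends to zero. We determine the worst-case error of this approximation for ordinal comparisons on connected unweighted graphs with $N$ nodes, as $N\to\infty$ and $g\to0$. The error is asymptotic to $gN^3/64$ if $g\ll N^{-3/2}$, and to $\kappa Ng^{-1/3}$ if $g\gg N^{-3/2}$, with an explicit constant $\kappa\approx0.483$. For comparisons that agree with a strict total order, the constants become $1/192$ and $3^{-1/3}\kappa$. The second regime rests on a Harnack type inequality with optimal leading constant. Furthermore, whenever $N^{-2}\ll g\ll1$, a range containing the recommended value $g=0.1/(N-1)$, we construct noiseless data on which Hodgerank has no upset while the dilation ranking reverses almost all pairs.

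## 1. Introduction

A set of pairwise comparisons defines a directed network, and Laplacians offer several ways to turn it into a ranking. Hodgerank [1] solves a least-squares problem involving the combinatorial Laplacian. Fanuel and Suykens [2] deform this Laplacian by a parameter $g>0$ and sort the entries of the least eigenvector of the resulting *dilation Laplacian*.

Two facts guide the choice of $g$ in [2]. Firstly, the eigenvector reproduces the Hodgerank score up to a remainder $O(g^2)$ [2, Lemma 1]. Secondly, on a directed line graph with $N$ nodes, the extreme scores differ by the factor $e^{g(N-1)}$. The recommended value $g\approx0.1/(N-1)$ [2, Table 1] keeps this factor close to one. However, the constant in the remainder depends on the graph, and the line graph is only one example. This paper determines how far both facts extend to all networks of a given size.

Let us review the closest earlier results. For complete matrices of cardinal comparisons, Tran showed that Hodgerank is a limit of Perron eigenvector scores [3], and that the two methods can give arbitrarily different rankings [4]. That work concerns a different operator, without missing comparisons. Entrywise guarantees for other spectral estimators are known in the Bradley–Terry model, on random [5] and on well-connected graphs [6]. In the same model, the accumulation of second-order terms along a line graph is discussed in [7]. For the dilation Laplacian, classical perturbation theory [8] compares a perturbation of norm $O(gN)$ with a spectral gap that may be of order $N^{-2}$, and so guarantees convergence only up to $g$ of order $N^{-3}$. We know of no earlier sharp uniform estimate.

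Cliques joined to long paths are extremal for the hitting time [9], the relaxation time [10] and the ratio of the entries of the adjacency Perron vector [11]. We borrow this shape for the weak coupling regime. For larger $g$, our extremal networks are different: they contain a growing number of cliques, each of size proportional to $g^{-2/3}$.

The paper is organized as follows. Section 2 defines the worst-case deviation from Hodgerank and states its asymptotics. Section 3 treats weak coupling and shows that the worst-case radius of convergence of the expansion of [2] has order $N^{-3/2}$. A Harnack type inequality is given in Section 4. The networks that attain it and reverse the ranking are constructed in Section 5. All proofs are collected in Appendix A.

## 2. Dilation ranking and its deviation from Hodgerank

### 2.1. Preliminaries

Throughout, the comparison graph is simple and connected, with $N\ge2$ nodes, $m$ edges and unit weights. Each edge carries an outcome $a_{ij}=-a_{ji}\in\{-1,0,1\}$, where $a_{ij}=1$ means $i\succ j$ and $0$ is a tie. An *upset* is a comparison won by the object of lower score. We treat two classes of data together, distinguished by a constant $\rho$:

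- *Ordinal data* ($\rho=1$): the outcomes are arbitrary.
- *Acyclic data* ($\rho=1/3$): there is no tie, and all outcomes agree with some strict total order.

For a function $z$ on the nodes, write $\nabla z_{ij}=z_i-z_j$, $\bar z_{ij}=(z_i+z_j)/2$ and $\operatorname{osc}z=\max z-\min z$. Sums over edges $e$ have one term per undirected edge, and $\|\cdot\|$ is the corresponding Euclidean norm.

The dilation Laplacian is
$$[\mathcal L_gz]_i=\sum_{j\sim i}\big(e^{-ga_{ij}}z_i-z_j\big).$$
It is positive semi-definite, and its least eigenvalue $\lambda\ge0$ is simple, with an eigenvector $v>0$ [2, Theorem 1]. The dilation ranking sorts $v$, or equivalently the additive score $f=g^{-1}\log v$.

The Hodgerank score $h$ is the mean-zero solution of $[\mathcal L_0h]_i=\sum_{j\sim i}a_{ij}$. Its residual $\epsilon=a-\nabla h$ is orthogonal to all gradients, so that $\|\epsilon\|,\|\nabla h\|\le\sqrt m$. The expansion in [2, Lemma 1] states that $v$ is proportional to $1+gh+O(g^2)$ for fixed data.

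The role of $\rho$ is explained by the following lemma.

**Lemma 1 (Range and local residuals).** *We have $\operatorname{osc}h\le N-1$. Moreover, for every set $B$ of $b$ nodes there is $\tilde h:B\to[-1,1]$ such that $|a_e-\nabla\tilde h_e|\le1$ on the edges inside $B$, and*
$$\sum_{e\subset B}(a_e-\nabla\tilde h_e)^2\le\rho\binom b2 .$$

Our examples use a tournament $T_b$ on $b$ nodes. For $\rho=1$, the number $b$ is odd and each node wins half of its comparisons. For $\rho=1/3$, the tournament is transitive. The numbers $\sigma_i$ of wins minus losses satisfy
$$\sum_i\sigma_i=0,\qquad \sum_i\sigma_i^2=\tfrac12(1-\rho)(b^3-b).\tag{1}$$
Suppose that disjoint copies of $T_b$ are attached to a path, each sharing one node with it. Then
$$\nabla h=a\ \text{ on the path},\qquad \nabla h_{ij}=(\sigma_i-\sigma_j)/b\ \text{ in each copy},\tag{2}$$
as one checks by substitution in the equation for $h$.

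### 2.2. The worst-case deviation

**Definition 1 (Worst-case deviation).** Let $\mathcal E_\rho(N,g)$ be the maximum of $\operatorname{osc}(f-h)$ over all connected graphs with $N$ nodes and all data of the class $\rho$.

This quantity does not depend on the normalization of $v$. Put
$$\kappa=\max_{\theta>0}\frac{2\theta}{(54\sinh^2\theta)^{1/3}}\approx0.483,$$
where the maximum is attained at the positive root of $\tanh\theta=2\theta/3$.

**Theorem 1 (Sharp deviation from Hodgerank).** *Let $\rho\in\{1,1/3\}$, and let $N\to\infty$ with $0<g=g(N)\to0$. Then*
$$\mathcal E_\rho(N,g)\sim\begin{cases}\dfrac{\rho}{64}\,gN^3&\text{if }gN^{3/2}\to0,\\[2mm] \kappa\rho^{1/3}Ng^{-1/3}&\text{if }gN^{3/2}\to\infty.\end{cases}$$
*If $gN^{3/2}$ stays between two positive constants, then $\mathcal E_\rho(N,g)$ has order $N^{3/2}$.*

Hence, $v$ is proportional to $e^{gh}$ up to factors $1+o(1)$, uniformly in the data, exactly when $g\ll N^{-3/2}$. At the recommended value of $g$, the deviation has order $N^{4/3}$. By Lemma 1, this exceeds the whole range of the Hodgerank score.

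## 3. The weak coupling regime

For distinct nodes $x,y$, let $\psi$ be the mean-zero solution of $\mathcal L_0\psi=\mathbf e_y-\mathbf e_x$, that is, the voltage of a unit current. We use the standard properties of the effective resistance,
$$R_{xy}=\psi_y-\psi_x=\operatorname{osc}\psi=\|\nabla\psi\|^2\le\operatorname{dist}(x,y)\le N-1 .$$

**Proposition 1 (Resistance bound).** *For all $g>0$,*
$$\big|(f_x-f_y)-(h_x-h_y)\big|\le\frac{\cosh g-1}{g}\;2mR_{xy}.$$

The factor $2mR_{xy}$ is the commute time between $x$ and $y$ [12], so the bound can be evaluated before any outcome is known. To obtain the best constant, we identify the next term of the expansion.

**Lemma 2 (Second-order term).** *If $g>0$ and $g^2m\le1$, then, with an absolute implied constant,*
$$(f_x-f_y)-(h_x-h_y)=g\,\Theta_{xy}+O\big(g^2(mN)^{3/2}\big),\qquad \Theta_{xy}=\sum_e\bar\psi_e\big(a_e^2-(\nabla h_e)^2\big).$$

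**Proposition 2 (Extremal second-order term).** *The maximum of $\Theta_{xy}$ over all data of the class $\rho$ on $N$ nodes and all pairs $x,y$ is $\rho N^3/64+O(N^{5/2})$.*

The leading term is attained when half of the nodes form a tournament and the others form a path attached to it. This gives a sharp threshold for the ranking itself.

**Corollary 1 (Preservation of unit gaps).** *Let $g_\star$ be the largest number such that $h_y-h_x\ge1$ implies $v_y>v_x$, for all $0<g<g_\star$ and all data of the class $\rho$ on $N$ nodes. Then $g_\star\sim64/(\rho N^3)$ as $N\to\infty$.*

One might hope to reach the recommended value of $g$ by including more terms of the expansion. The next result excludes this in the worst case.

**Proposition 3 (Radius of convergence).** *Normalize $v$ by $\sum_iv_i=N$. For all ordinal data, its Taylor series at $g=0$ has radius of convergence at least $1/(40\sqrt{mN})\ge N^{-3/2}/30$. For all large $N$, there are ordinal data, with ties, for which the radius is at most $20N^{-3/2}$.*

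## 4. Constraints on the ratio of the scores

By Lemma 1, the line graph has the widest range of scores to first order in $g$. Beyond first order, Proposition 1 allows $\log(\max v/\min v)$ to grow like $g^2N^3$. For $g\gg N^{-3/2}$, a much stronger constraint holds.

**Theorem 2 (Harnack type inequality).** *Consider data of the class $\rho$ and let $0<g\le1$. Every positive vector $v$ with $\mathcal L_gv\ge0$ entrywise satisfies*
$$\log\frac{\max_iv_i}{\min_iv_i}\le(N-1)\big(\kappa\rho^{1/3}g^{2/3}+6g\big).$$

The hypothesis holds for the least eigenvector. It also holds for the positive solution of the normalized eigenvalue problem of [2, Section 4].

The exponent $2/3$ has an intuitive explanation. A tournament on $b$ nodes acts as a potential barrier of strength about $g^2b^2$, and a path on $b$ nodes has resistance about $b$. Together they change the score by a constant factor when $g^2b^3$ has order one. The same cubic scale governs the number of nodes visited by a short random walk [13].

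The proof follows the current across the level sets of $v$. It combines two classical devices, Picone's inequality and the Riccati substitution, with a potential function that yields the constant $\kappa$.

## 5. Decorated line graphs and reversal of the ranking

**Definition 2 (Decorated line graph).** Take the line graph $1\succ2\succ\dots\succ n$, and mark the $M$ nodes $1,1+L,\dots,1+(M-1)L$, where $ML\le n$. Attach a copy of $T_b$ to each marked node, by identifying it with a fixed node $o$ of $T_b$. The resulting network has $N=n+M(b-1)$ nodes and belongs to the class $\rho$.

By (2), the tournaments do not affect the Hodgerank differences along the line. They do affect the eigenvector.

**Lemma 3 (Tournaments as barriers).** *Consider decorated line graphs with $g\to0$, $b\to\infty$, $g^2b\to0$ and $\lambda=o(g^2b)$. Put $v_0=e^gv_1$ and $v_{n+1}=e^{-g}v_n$. There is $\beta\sim\rho g^2b^2/2$ such that*
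$$v_{k+1}+v_{k-1}=\big(2\cosh g-\lambda+\beta\,\mathbf 1_{k\text{ marked}}\big)v_k,\qquad1\le k\le n.\tag{3}$$

**Proposition 4 (Growth along the line).** *Fix $\xi,\zeta>0$, and define $\theta>0$ by $8\sinh^2\theta=\xi^2\zeta$. Let $g\to0$ and $gN^{3/2}\to\infty$. There are decorated line graphs with $N$ nodes and $ML\sim\zeta N/(\xi+\zeta)$ such that, for large $N$,*
$$v_1<v_2<\dots<v_{1+ML},\qquad \log\frac{v_{1+ML}}{v_1}\sim\frac{2\theta}{\xi+\zeta}\,\rho^{1/3}Ng^{2/3}.$$

For $\xi=2\zeta$ we have $\xi+\zeta=(54\sinh^2\theta)^{1/3}$. Hence, the constant $\kappa$ in Theorem 2 is optimal in both classes. In particular, at $g=0.1/(N-1)$, the largest possible ratio of two scores is
$$\exp\Big(\big(\kappa(\rho/100)^{1/3}+o(1)\big)N^{1/3}\Big),$$
whereas the line graph gives $e^{0.1}$. Moreover, the scores in Proposition 4 grow from the winners towards the losers. This reversal occurs already for much smaller $g$.

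**Theorem 3 (Reversal of the ranking).** *Fix $\varepsilon\in(0,1)$, and let $g\to0$ and $gN^2\to\infty$. For all large $N$, there are acyclic data on $N$ nodes on which Hodgerank has no upset, and which contain a chain of direct comparisons $1\succ2\succ\dots\succ k$ with $k\ge(1-\varepsilon)N$ and*
$$h_i-h_{i+1}=1,\qquad v_i<v_{i+1}\qquad(1\le i<k).$$

Letting $\varepsilon$ decrease slowly, the normalized Kendall distance between the two rankings tends to $1$. The same holds for the distance from the dilation ranking to every total order that agrees with the data.

The exponent $2$ in Theorem 3 cannot be increased. Indeed, $R_{xy}\le1$ for a compared pair, so Proposition 1 shows that a unit Hodgerank gap on an edge keeps its sign whenever $g\le N^{-2}$.

Other scalar deformations do not avoid these examples. Consider the operators $[L_sz]_i=\sum_{j\sim i}s_{ji}(s_{ji}z_i-s_{ij}z_j)$ of [2], with $s_{ij}=s_+$ for a win and $s_{ij}=s_-$ for a loss, where $s_+>s_->0$. On data without ties, $L_s=s_+s_-\mathcal L_g$ with $g=\log(s_+/s_-)$. Thus Proposition 4 and Theorem 3 apply to them, and in particular to the infinitesimal dilation Laplacian.

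## 6. Conclusions

For unweighted ordinal comparisons, the relation between the dilation ranking and Hodgerank involves three scales, summarized in Table 1.

| Parameter | Worst-case behaviour |
|---|---|
| $g<(64/\rho-o(1))N^{-3}$ | Every Hodgerank gap of at least $1$ keeps its sign. |
| $g\le N^{-2}$ | The same holds for directly compared pairs. |
| $N^{-2}\ll g\ll1$ | Almost all pairs can be reversed on acyclic data. |
| $g\ll N^{-3/2}$ | The expansion converges, and $v\propto(1+o(1))e^{gh}$. |
| $N^{-3/2}\ll g\ll1$ | The largest score ratio is $\exp((\kappa\rho^{1/3}+o(1))Ng^{2/3})$. |

*Table 1: Effect of the choice of $g$ as $N\to\infty$.*

These are worst-case statements, and the examples have bottlenecks. They do not contradict the expansion of [2] on a fixed graph, or its experiments on uniformly sampled comparisons. We have not determined the exact constant in the window where $g$ has order $N^{-3/2}$, or the optimal growth rate for fixed $g$.

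## Appendix A. Proofs of the main results

**Proof of Lemma 1.** Number the nodes by increasing $h$, and sum the equation for $h$ over the nodes $j>k$. The differences $h_j-h_i$ over the edges with $i\le k<j$ then have the same sum as the outcomes $a_{ji}\le1$. There is at least one such edge, and each difference is at least $h_{k+1}-h_k$. Hence $h_{k+1}-h_k\le1$.

For $\rho=1$, take $\tilde h=0$. For acyclic data, number $B$ from best to worst and take $\tilde h_i=(b+1-2i)/b$. The residual of an edge with $i<j$ is $1-2(j-i)/b\in[-1,1]$. The sum of its squares over all pairs is $(b-1)(b-2)/6\le\frac13\binom b2$. ∎

**Proof of Proposition 1.** Put $u=\log v$, $w=u-gh$ and $\varphi(t)=e^{-t}-1+t\ge0$. Define
$$p_i=\sum_{j\sim i}\varphi(ga_{ij}),\qquad q_i=\sum_{j\sim i}\varphi(\nabla u_{ij}).$$
Dividing the eigenvalue equation by $v_i$ gives $\sum_{j\sim i}(e^{-ga_{ij}}-e^{-\nabla u_{ij}})=\lambda$, that is,
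$$\mathcal L_0w=\lambda\mathbf 1+q-p.\tag{4}$$
The entries of the left side sum to zero. Hence the non-negative vectors $\lambda\mathbf 1+q$ and $p$ have the same total mass
$$P=N\lambda+\sum_iq_i=\sum_ip_i\le2m(\cosh g-1).\tag{5}$$
Taking the inner product of (4) with $\psi$ gives $|w_y-w_x|\le P\operatorname{osc}\psi=PR_{xy}$. Since $w=g(f-h)$, this is the claim. ∎

**Proof of Lemma 2.** We keep the previous notation. Since $\varphi(t)+\varphi(-t)\ge t^2$, equation (5) gives $\|\nabla u\|^2\le P=O(g^2m)=O(1)$. By (4),
$$\|\nabla w\|^2=w^\intercal\mathcal L_0w\le P\operatorname{osc}w\le P^2N.$$
The vector $\psi$ has mean zero and $\|\psi\|_\infty\le N$, and $\varphi(t)=t^2/2+O(|t|^3)$ for bounded $t$. Therefore
$$w_x-w_y=\sum_i\psi_i(p_i-q_i)=\sum_e\bar\psi_e\big(g^2a_e^2-(\nabla u_e)^2\big)+O(Ng^3m^{3/2}).$$
Replacing $\nabla u$ by $g\nabla h$ changes the last sum by at most
$$N\|\nabla w\|\big(\|\nabla u\|+g\|\nabla h\|\big)=O\big(g^3(mN)^{3/2}\big).$$
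It remains to divide by $g$. ∎

**Proof of Proposition 2.** *Lower bound.* Take a path with $n$ nodes from $y$ to $x$, with arbitrary outcomes allowed by the class, and attach $T_b$ at $y$. The voltage $\psi$ is constant on $T_b$ and drops by one along each edge of the path. Since it has mean zero, $\psi_y=\binom n2/N$. By (1) and (2),
$$\Theta_{xy}=\frac1N\binom n2\Big[\binom b2-\frac1b\sum_i\sigma_i^2\Big]=\frac{\rho\,b^2n^2}{4N}+O(N^2).\tag{6}$$
Choose $b,n=N/2+O(1)$.

*Upper bound.* Number the nodes by increasing $\psi$, and let $c_k\ge1$ be the number of edges joining $\{1,\dots,k\}$ to its complement. The current across this cut is at most one, so $\psi_{k+1}-\psi_k\le1/c_k$.

Split the nodes into consecutive blocks at the indices with $c_k\le\sqrt N$. At most $N^{3/2}$ edges join different blocks. The gaps $\psi_{k+1}-\psi_k$ inside all the blocks add up to at most $\sqrt N$. Let block $j$ have $b_j$ nodes and minimal voltage $t_j$, and define $\tilde h$ on each block by Lemma 1.

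For any functions $\omega,z$ on the nodes, $\epsilon$ is orthogonal to $\nabla(\omega z)=\bar\omega\nabla z+\bar z\nabla\omega$. Hence
$$\Big|\sum_e\bar\omega_e\epsilon_e\nabla z_e\Big|\le\|z\|_\infty\|\epsilon\|\,\|\nabla\omega\|.$$
This is at most $N^{5/2}$ for $(\omega,z)=(\psi,h)$ and for $(\omega,z)=(\psi^+,h-\tilde h)$, where $\psi^+=\max(\psi,0)$. Furthermore,
$$a^2-(\nabla h)^2=\epsilon^2+2\epsilon\nabla h,\qquad \epsilon^2\le(a-\nabla\tilde h)^2-2\epsilon\nabla(h-\tilde h).$$
It follows that
$$\Theta_{xy}\le\sum_e\overline{\psi^+_e}\,(a_e-\nabla\tilde h_e)^2+O(N^{5/2})\le\rho\sum_{j:\,t_j>0}\binom{b_j}2t_j+O(N^{5/2}).\tag{7}$$
In the second step, each edge between blocks contributes at most $9N$, and $\psi^+\le t_j^++\sqrt N$ on block $j$.

Let $\ell$ be the number of blocks with $t_j>0$. We may assume $\ell\ge1$. Put
$$X=\sum_{t_j>0}(b_j-1),\qquad J=\sum_{t_j>0}(b_j-1)t_j,\qquad H=\big(\max_jt_j-\sqrt N\big)^+ .$$
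The last sum in (7) is at most $(X+1)J/2$, and
$$J\le XH+N^{3/2}.\tag{8}$$

The block lying $i$ places below the top one has minimum at least $\max_jt_j-\sqrt N-i$. The block $\ell$ places below the top exists, since $\psi$ has mean zero, and its minimum is not positive. Thus $\ell\ge H$, and
$$\sum_{t_j>0}t_j\ge\sum_{i=0}^{\ell-1}(H-i)^+\ge H^2/2 .$$
The remaining $r=N-X-\ell\le N-X-H$ nodes satisfy $\psi_i\ge-(r+1-i)$, because $\psi_{r+1}>0$ and all gaps are at most one. Using the zero mean again,
$$J+\frac{H^2}2\le\sum_{i>r}\psi_i\le\frac{r(r+1)}2\le\frac{(N-X-H)^2}2+N.$$
Equivalently,
$$J\le\tfrac12(N-X)^2-(N-X)H+N.\tag{9}$$

Add (8) and (9) with the weights $(N-X)/N$ and $X/N$. The terms in $H$ cancel, leaving $J\le X(N-X)^2/(2N)+O(N^{3/2})$. Therefore
$$\Theta_{xy}\le\rho\,\frac{X^2(N-X)^2}{4N}+O(N^{5/2})\le\frac{\rho N^3}{64}+O(N^{5/2}).\qquad∎$$

**Proof of Corollary 1.** Fix $\varepsilon\in(0,1)$. For large $N$, Lemma 2 and Proposition 2 give $\operatorname{osc}(f-h)<1$ for all $0<g\le(1-\varepsilon)64/(\rho N^3)$.

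Conversely, choose the outcomes on the path in (6) so that $h_y-h_x=1$. For $\rho=1$, use one win and ties elsewhere. For $\rho=1/3$, take $n$ even and alternate wins and losses. At $g=(1+\varepsilon)64/(\rho N^3)$, Lemma 2 gives $f_x-f_y=\varepsilon+o(1)>0$. ∎

**Proof of Proposition 3.** *Lower bound.* Let $g$ be complex, with $|g|\sqrt{mN}\le1/40$. On complex mean-zero vectors, with the norm $\|\nabla u\|$, consider the map
$$\Phi(u)=gh+\mathcal L_0^\dagger\big(q(u)-p\big),$$
where $p$ and $q$ are as in (4) and $\dagger$ denotes the pseudo-inverse. Mean-zero vectors satisfy $\|z\|_\infty\le\sqrt N\|\nabla z\|$, and consequently $\|\nabla\mathcal L_0^\dagger F\|\le\sqrt N\|F\|_1$ for all $F$.

For complex $|t|\le1$, we have $|\varphi(t)|\le|t|^2$ and $|\varphi'(t)|\le2|t|$. On the ball of radius $1/(16\sqrt N)$, this gives
$$\|q(u)-q(u')\|_1\le4\big(\|\nabla u\|+\|\nabla u'\|\big)\|\nabla(u-u')\|,$$
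so $\Phi$ has Lipschitz constant at most $1/2$ there. Also,
$$\|\nabla\Phi(0)\|\le|g|\sqrt m+2m|g|^2\sqrt N<1/(32\sqrt N).$$
The iterates of $0$ therefore converge uniformly to a fixed point $u(g)$, which is analytic in $g$ and satisfies $\|u\|_\infty\le1/16$.

This fixed point solves (4) for some $\lambda$. Thus $e^{u}$ is an eigenvector of $\mathcal L_g$, and the sum of its entries is not zero. For real $g$ it is positive, hence it is the least eigenvector. Finally, $m\le N^2/2$.

*Upper bound.* Take the network of (6) with $\rho=1$, ties on the path and $b,n=N/2+O(1)$. Then
$$\mathcal L_g=\mathcal L_0+z\operatorname{diag}(\mathbf 1_T),\qquad z=(b-1)(\cosh g-1),$$
where $\mathbf 1_T$ is the indicator of the tournament.

Suppose that the radius exceeds $20N^{-3/2}$. The vector $v$ is even in $g$, and $g^2$ is an analytic function of $z$ with $g^2\sim4z/N$ for $z=O(N^{-2})$. Hence, for large $N$, both $v$ and $\lambda=\mathbf 1^\intercal\mathcal L_gv/N$ are analytic on a neighbourhood of the disc $|z|\le r=99N^{-2}$. They remain an eigenpair there, by analytic continuation. The Rayleigh quotient shows that $\operatorname{Im}\lambda\ge0$ when $\operatorname{Im}z\ge0$.

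We now use the classical coefficient bound for typically real functions [14]. The coefficients of $\lambda=\sum_k\lambda_kz^k$ are real, and
$$\lambda_kr^k=\frac2\pi\int_0^\pi\operatorname{Im}\lambda(re^{\mathrm i\alpha})\sin k\alpha\;d\alpha\qquad(k\ge1).$$
Since $|\sin2\alpha|\le2\sin\alpha$, we obtain $r|\lambda_2|\le2\lambda_1$.

The usual perturbation formulas [8] give $\lambda_1=b/N$ and $\lambda_2=-\|\nabla\mathcal L_0^\dagger\mathbf 1_T\|^2/N$. On the $k$-th edge from the free end of the path, this gradient has absolute value $kb/N$. Thus $|\lambda_2|\ge b^2(n-1)^3/(3N^3)$, and
$$r\le\frac{6N^2}{b(n-1)^3}=(96+o(1))N^{-2},$$
which is a contradiction. ∎

**Proof of Theorem 2.** *(i) A potential function.* Put $K=\kappa(\rho g^2)^{1/3}$ and
$$\Psi(z)=\int_0^z\frac{(s-K)^+}{s^2}\,ds\qquad(z\ge0).$$
Then $0\le\Psi'(s)\le\min\{1/s,1/(4K)\}$. We claim that, for all $z,\xi\ge0$,
$$\Psi(z+\rho g^2\xi^2/2)-\Psi(z)\le K\xi.\tag{10}$$
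We may assume $\xi>0$, and also $z\ge K$, since $\Psi$ is non-decreasing and vanishes on $[0,K]$. Write $z'=z+\rho g^2\xi^2/2=ze^{2\theta}$ and $\zeta=1/z-1/z'$. The left side of (10) equals $2\theta-K\zeta$, and
$$\tfrac12\rho g^2\xi^2\zeta=\frac{(z'-z)^2}{zz'}=4\sinh^2\theta.$$
By the inequality of arithmetic and geometric means,
$$K(\xi+\zeta)\ge3K(\xi^2\zeta/4)^{1/3}=\kappa(54\sinh^2\theta)^{1/3}\ge2\theta.$$
This proves (10).

*(ii) Jumps.* Number the nodes by increasing $v$, and put $\delta_k=\log(v_{k+1}/v_k)$. Call $k$ a *jump* if $\delta_k>g$. For a jump $k$ and an edge with $i\le k<j$, define the current
$$I_{ij}=v_j-e^{-ga_{ij}}v_i\ge v_{k+1}-e^gv_k>0.$$
Let $J_k$ be the sum of these currents, and put $Z_k=J_k/v_k$ and $Z_k'=J_k/v_{k+1}$. Set also $Z_0'=0$.

By connectedness, $J_k\ge v_{k+1}-e^gv_k$, which means $1/Z_k'-e^g/Z_k\le1$. Splitting the following integral at $e^{-g}Z_k$, we find
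$$\delta_k+\Psi(Z_k')-\Psi(Z_k)=\int_{Z_k'}^{Z_k}\min\Big\{\frac1s,\frac K{s^2}\Big\}\,ds\le K+g.\tag{11}$$

*(iii) Blocks between jumps.* Let $l$ be a jump, and let $k$ be the preceding jump, or $0$ if there is none. Put $B=\{k+1,\dots,l\}$ and $b=l-k$. Take $\tilde h$ from Lemma 1, and let $\chi=e^{g\tilde h}\in[e^{-g},e^g]$. By hypothesis,
$$0\le\sum_{i\in B}\frac{\chi_i^2}{v_i}[\mathcal L_gv]_i .$$
We bound the contribution of each edge to this sum.

- For an edge inside $B$, we use $\chi_i^2v_j/v_i+\chi_j^2v_i/v_j\ge2\chi_i\chi_j$. Its contribution is at most
$$2\chi_i\chi_j\big(\cosh\big(g(a_{ij}-\nabla\tilde h_{ij})\big)-1\big)\le e^{3g}g^2(a_{ij}-\nabla\tilde h_{ij})^2 .$$
By Lemma 1, these edges contribute at most $e^{3g}\rho g^2\binom b2$ in total.
- An edge with $i\in B$ and $j>l$ contributes $-\chi_i^2I_{ij}/v_i\le-e^{-2g}I_{ij}/v_l$.
- An edge with $i\le k$ and $j\in B$ contributes $\chi_j^2e^{ga_{ij}}I_{ij}/v_j\le e^{3g}I_{ij}/v_{k+1}$.

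The edges with $i\le k$ and $j>l$ occur in both $J_k$ and $J_l$, and satisfy $I_{ij}/v_l\le I_{ij}/v_{k+1}$. Altogether,
$$Z_l\le e^{5g}\Big(Z_k'+\rho g^2\binom b2\Big).$$

Apply $\Psi$ and write $\binom b2=\frac12(b-1)^2+\frac12(b-1)$. The factor $e^{5g}$ costs at most $5g$, because $\Psi'(s)\le1/s$. The quadratic term costs at most $K(b-1)$, by (10). The linear term costs at most $\rho g^2(b-1)/(8K)\le g(b-1)$. Hence
$$\Psi(Z_l)-\Psi(Z_k')\le5g+(K+g)(b-1).\tag{12}$$

*(iv) Summation.* Suppose that there are $\nu$ jumps, and add (11) and (12) over all of them. The values of $\Psi$ telescope to a non-negative number, and the numbers $b-1$ add up to at most $N-1-\nu$. Each of the other $N-1-\nu$ indices has $\delta_k\le g$. Therefore
$$\sum_k\delta_k\le\nu(K+6g)+(N-1-\nu)(K+2g)\le(N-1)(K+6g).\qquad∎$$

**Proof of Lemma 3.** In one copy of $T_b$, let $\Sigma$ be the sum of the entries of $v$, and put
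$$F_i=1+(b-1)\cosh g-\sigma_i\sinh g-\lambda=b\Big(1-\frac{g\sigma_i}b+\frac{g^2}2+o(g^2)\Big).$$
The error is uniform in $i$. By (1),
$$\vartheta:=1-\sum_{i\in T_b}\frac1{F_i}=\frac{g^2}2-\frac{g^2}{b^3}\sum_i\sigma_i^2+o(g^2)\sim\frac{\rho g^2}2 .$$
For $i\ne o$, the eigenvalue equation reads $F_iv_i=\Sigma$. Hence $v_o=(\vartheta+1/F_o)\Sigma$. The edges of the tournament contribute $(F_o+\lambda)v_o-\Sigma=\beta v_o$ to $[\mathcal L_gv]_o$, where
$$\beta=\lambda+\frac{\vartheta F_o^2}{1+\vartheta F_o}\sim\frac{\rho g^2b^2}2 .$$
The edges of the line contribute $2\cosh(g)\,v_k-v_{k-1}-v_{k+1}$ at node $k$. This also holds at the two ends, by the definition of $v_0$ and $v_{n+1}$. ∎

**Proof of Proposition 4.** Put $\eta=(\rho g^2)^{1/3}$, so that $\eta\to0$ and $N\eta\to\infty$. Choose an odd $b\sim\xi/\eta$ and $L\sim\zeta/\eta$. Choose $M$ so that
$$t=n-ML=N-M(b-1+L)$$
satisfies $t=o(N)$ and $t\eta\to\infty$. Then $M\sim N\eta/(\xi+\zeta)\to\infty$ and $ML\sim\zeta N/(\xi+\zeta)$.

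Consider the test vector equal to $\sin(\pi j/t)$ at the node $ML+j$ of the line, for $0<j<t$, and to zero elsewhere. It gives
$$\lambda\le2\cosh g-2\cos(\pi/t)=o(\eta^2).$$
Since $g^2b$ has order $\eta^2$, Lemma 3 applies, with $\beta\sim\xi^2\eta/2$. Also, $\tau:=2\cosh g-2-\lambda=o(\eta^2)$.

Let $Y_k=\big(v_k,(v_k-v_{k-1})/\eta\big)^\intercal$. Then $Y_1=v_1(1,o(1))^\intercal$, and (3) becomes
$$Y_{k+1}=\begin{pmatrix}1&\eta\\0&1\end{pmatrix}\begin{pmatrix}1&0\\(\tau+\beta\mathbf 1_{k\text{ marked}})/\eta&1\end{pmatrix}Y_k .$$
A period has $O(1/\eta)$ steps, and $\tau$ perturbs each step by $o(\eta)$. Hence the product of the first $j$ steps from a marked node equals
$$\begin{pmatrix}1&j\eta\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\xi^2/2&1\end{pmatrix}+o(1),\tag{13}$$
uniformly in $1\le j\le L$.

The matrix $A_N$ of a full period is the same for all periods. It converges to a matrix with positive entries, determinant $1$ and trace $2+\xi^2\zeta/2=2\cosh2\theta$. Thus its Perron eigenvalue tends to $e^{2\theta}$, and its normalized Perron vector has a positive limit.

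The vector $Y_{1+L}/v_1$ also has a positive limit. It therefore lies entrywise between two fixed positive multiples of this Perron vector. Applying $A_N^{M-1}$ gives
$$\log(v_{1+ML}/v_1)=(2\theta+o(1))M,$$
which is the stated asymptotic.

Finally, the second row of (13) is $(\xi^2/2,1)+o(1)$. It is applied either to $Y_1$ or to a positive vector $Y_{1+iL}$. Hence $v_k-v_{k-1}>0$ for $2\le k\le1+ML$. ∎

**Proof of Theorem 3.** We use decorated line graphs with $\rho=1/3$. By (2), Hodgerank has no upset on them, and $h_i-h_{i+1}=1$ along the line. For those $N$ with $g\ge N^{-5/4}$, apply Proposition 4 with $\xi=\varepsilon$ and $\zeta=1$.

For the other $N$, we have $gN\to0$. Take $M=L=1$, and choose $b$ so that $gb^2\to\infty$ slowly enough that $b=o(N)$ and $g^2b^2N\to0$. Then $m=O(b^2)$, and (5) gives $\lambda=O(g^2b^2/N)=o(g^2b)$. Lemma 3 applies, with
$$g=o(\beta),\qquad\lambda=o(\beta),\qquad N\beta\to0 .$$
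By (3), the positive ratios $r_k=v_{k+1}/v_k$ satisfy
$$r_1=1+\beta+o(\beta),\qquad r_n=e^{-g}=1+o(\beta),\qquad r_k=2+\tau-\frac1{r_{k-1}}\quad(2\le k\le n),$$
where $\tau=2\cosh g-2-\lambda$.

The recursion is given by an increasing map, so the sequence $(r_k)$ is monotone and $r_k-1=O(\beta)$. Therefore
$$r_k-r_{k-1}=\tau-\frac{(r_{k-1}-1)^2}{r_{k-1}}=\tau+O(\beta^2).$$
Since $N\beta^2=o(\beta)$, we get $r_k=r_1+(k-1)\tau+o(\beta)$ uniformly in $k$. The value at $k=n$ gives $(n-1)\tau=-\beta+o(\beta)$, and so
$$r_k=1+\beta(1-k/n)+o(\beta).$$
Thus $r_k>1$ for all $k\le(1-\varepsilon/2)n$ when $N$ is large. Since $n\sim N$, the result follows. ∎

**Proof of Theorem 1.** If $gN^{3/2}\to0$, Lemma 2 and Proposition 2 give
$$\mathcal E_\rho(N,g)=\frac{\rho gN^3}{64}\Big(1+O\big(N^{-1/2}+gN^{3/2}\big)\Big).$$

Suppose that $gN^{3/2}\to\infty$. By Lemma 1, $\operatorname{osc}(f-h)$ and $\operatorname{osc}f$ differ by at most $N=o(Ng^{-1/3})$. Theorem 2 gives the upper bound. Proposition 4 gives the lower bound, with $\xi=2\zeta$, $\zeta^3=2\sinh^2\theta$ and $\theta$ the maximizer in the definition of $\kappa$.

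Finally, suppose that $gN^{3/2}$ stays between two positive constants. Proposition 1 gives $\mathcal E_\rho=O(gN^3)=O(N^{3/2})$. For the lower bound, apply Lemma 2 to the network of (6) with $b\sim\varepsilon N$. With an absolute constant $C$, this gives
$$\mathcal E_\rho(N,g)\ge\varepsilon^2gN^3\Big(\frac{\rho(1-\varepsilon)^2}4-C\varepsilon gN^{3/2}-o(1)\Big).$$
For a sufficiently small fixed $\varepsilon$, the right side has order $N^{3/2}$. ∎
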